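# Learning Interactions of Any Order under Any Design in Polynomial Time When Their Effects Are Well Conditioned

Claude

*Autonomous unpublished manuscript*

## Abstract

The number of candidate interactions among categorical predictors grows exponentially with their order, and dependence among the predictors can hide the relevant ones. We show that, when the interaction model is correctly specified, the cost of learning it is governed by linear dependence among the *effects*. Let the mean of a bounded vector response be a linear combination of interactions, and let $\nu$ be the nullity of the effect matrix. If $\nu=0$, a local search learns the model in time polynomial in the numbers of levels and responses, the condition number and the inverse accuracy. The distribution of the predictors is arbitrary, and the interactions may have any order. Under an eigenvalue condition, they are recovered exactly. For general $\nu$, with all other parameters fixed, $O(n^{\nu+1})$ statistical queries suffice for $n$ levels, and $\Omega(n^{\nu})$ are necessary in the worst case. For a single response with independent additive noise of finite variance and separated effect sums, an accurate model with $s$ interactions can be found in time whose polynomial degree does not depend on $s$.

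## 1 Introduction

An interaction among categorical predictors is an effect that is present only when several predictors take prescribed levels together. With $n$ levels in total, there are about $n^k$ candidates of order $k$. A practical method must therefore reach the relevant ones without listing them all.

Penalized methods restrict the list by a hierarchy assumption or a bound on the order. Tree methods grow interactions one condition at a time and can stop at a local optimum. Anonymous (n.d.) addresses this by Monte Carlo tree search over decision trees (DTs), pruned by a LASSO screening rule. Its convergence theorem gives no rate, and the proof lets the search visit every node of a tree that can be exponentially large. This leaves open when a global optimum can be reached in polynomial time.

Some assumption on the model is needed, since interaction models contain noisy parities. We place it on the effects and leave the distribution of the predictors, called the *design*, unrestricted.

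**Contributions.** We assume throughout that the conditional mean follows the interaction model exactly. The response may be a vector, such as a coded class label or the outcomes of several treatments.

We prove that when the effect vectors are linearly independent, every stationary point of a simple local search is a global optimum. This gives an algorithm that is polynomial in all problem parameters, including the condition number, for every design and every order (Theorems 1–3). It recovers the interactions exactly under an eigenvalue condition (Theorem 4). If the mean is a DT with well-conditioned, linearly independent leaf vectors, it yields a near-optimal DT (Theorem 5).

For the classical model with one response and independent additive noise, we turn the response into several linearly independent ones. If different sets of effects have separated sums, an accurate model with $s$ interactions is found in fixed-parameter polynomial time (Theorem 6).

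We also determine the price of dependent effects. If the effect matrix has nullity $\nu$ and the other parameters are fixed, the best worst-case exponent of $n$ for statistical query algorithms lies between $\nu$ and $\nu+1$ (Theorems 3 and 7).

**Related Work.** Hierarchical penalties (Bien et al., 2013; Lim & Hastie, 2015) work with an explicit list of low-order terms. Safe pattern pruning (Nakagawa et al., 2016) avoids the list but has no polynomial time bound. Behr et al. (2022) recover interactions of bounded order from independent predictors.

For arbitrary designs and noise-free labels, DTs with $s$ leaves can be learned in time $n^{O(\log s)}$ (Ehrenfeucht & Haussler, 1989), and functions of $s$ conjunctions in time $n^{O(s)}$ (Blum & Singh, 1990). Blanc et al. (2021) handle stochastic DTs under the uniform design. For arbitrary designs and labels, Diakonikolas et al. (2025) learn one conjunction in time $2^{\tilde O(n^{1/3})}$ at constant accuracy. We know of no earlier polynomial-time guarantee for an unbounded number of overlapping interactions of unbounded order under arbitrary designs and predictor-dependent noise.

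The stationarity condition we use, and the procedure that reaches it, are essentially degree-two multicalibration (Gopalan et al., 2022; see also Hébert-Johnson et al., 2018). Gopalan et al. showed that it bounds the second moments of the predictions within each group, an idea our proof builds on. Globus-Harris et al. (2023) characterized when full multicalibration of a scalar response implies optimality, but full calibration has a cost exponential in the response dimension. The update resembles a cross-network layer (Wang et al., 2017). Our rank condition plays the role that nonsingularity plays for hidden Markov models (Mossel & Roch, 2006).

The proof of Theorem 1 uses rational approximation in the spirit of Beigel et al. (1995). The lower bound combines a construction of Minsky & Papert (1969) with the Fourier argument of Blum et al. (1994). It hides a hard distribution behind label noise, as Chen et al. (2020) do. Parities alone give only an exponent of order $\log\nu$.

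**Organization.** Section 2 defines the model and relates local to global optimality. Section 3 describes the algorithm, and Section 4 gives its consequences and the lower bound. All proofs are in Appendix A.

## 2 The Problem Formulation

### 2.1 Interactions and their effects

A record $(x,y)$ is drawn from an unknown distribution. The vector $x$ has $q$ categorical predictors, the $i$th with $K_i\ge2$ levels. Put $n=\sum_iK_i$ and number all levels by $[n]=\{1,\dots,n\}$. Let $e_l(x)\in\{0,1\}$ indicate that $x$ has level $l$.

Except in Theorem 6, $y\in\mathbb R^r$ and $\|y\|\le1$ in the Euclidean norm. We write $f(x)=\mathbb E[y\mid x]$. The law of the noise $y-f(x)$ may depend on $x$ in any way. The *error* of a predictor $p$ is $\mathbb E\|f(x)-p(x)\|^2$, which is its squared loss minus the smallest possible squared loss. The parameters $\varepsilon$, $\eta$ and $\delta$ lie in $(0,1)$.

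**Definition 1 (Interaction).** *A set $Z\subseteq[n]$ of excluded levels defines the interaction $C(x)=\prod_{l\in Z}(1-e_l(x))$. Its length is $|Z|$, and its order is the number of predictors having a level in $Z$.*

This covers every conjunction of conditions $x_i=a$ or $x_i\in A$, and hence every leaf of a DT. The length is always at most $n$.

**Definition 2 (Interaction model).** *The mean follows an interaction model if*

$$f(x)=w_0+\sum_{j=1}^s w_jC_j(x),\qquad w_j\in\mathbb R^r, \tag{1}$$

*where $C_j$ has excluded set $Z_j$ and length at most $m$, with $m\ge1$. The effect matrix is $W=(w_1,\dots,w_s)\neq0$, and its nullity is $\nu=s-\operatorname{rank}W$. Its condition number is the ratio of its largest to its smallest nonzero singular value.*

**Remark 1.** Vector responses can come from a single observed outcome. A label with $r$ classes can be coded as a unit vector. Alternatively, let an outcome $y'\in[-1,1]$ be observed under one of $r$ treatments, where treatment $a$ has known probability $\pi(a\mid x)\ge\alpha$. Put $\alpha y'/\pi(a\mid x)$ in coordinate $a$ and zero elsewhere. The mean of this vector is $\alpha$ times the vector of treatment means.

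### 2.2 From local to global optimality

Let $\mathcal M_t$ be the set of products of at most $t$ level indicators, including the constant $1$. It has at most $(n+1)^t$ elements. For a predictor $p$ with values in the unit ball, put $z(x)=(1,p(x))\in\mathbb R^{r+1}$ and

$$G_T=\mathbb E\big[T(x)\,(y-p(x))\,z(x)^\top\big]. \tag{2}$$

Up to a factor $-2$, $G_T$ is the gradient of the squared loss for an affine correction of $p$ on the records with $T(x)=1$.

**Definition 3 (Stationarity).** *The predictor $p$ is $(t,\eta)$-stationary if $\|G_T\|_F\le\eta$ for all $T\in\mathcal M_t$.*

**Theorem 1.** *Let $p$ be $(t,\eta)$-stationary, with $t\ge1$. Let $\theta\in\mathbb R^r$ be such that $\langle\theta,f(x)\rangle$ is almost surely a function of at most $t$ interactions of length at most $m$. Then, for every design,*

$$\mathbb E\langle\theta,f-p\rangle^2\le 8\|\theta\|^2(m+1)^{2t}\,\eta^{1/2^t}. \tag{3}$$

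**Remark 2.** Suppose that $\langle\theta,f\rangle=C$ is one interaction, that $t=1$, and that all $G_T$ vanish. Put $\pi=\langle\theta,p\rangle$. For an excluded level $l$ we have $e_lC=0$, so $0=\mathbb E[e_l(C-\pi)\pi]=-\mathbb E[e_l\pi^2]$. Hence $\pi=0$ wherever $C=0$. The test $T=1$ then gives $0=\mathbb E[(C-\pi)(1-\pi)]=\mathbb E[C(1-\pi)^2]$, so $\pi=C$. The algorithm needs to know neither $C$ nor $\theta$, because Eq. 2 tests all directions at once.

## 3 The Proposed Residual Crossing Method

Residual Crossing (RC) starts from $p=0$ and repeats three steps. It reads each record once and keeps only running sums and the list of past updates.

**Algorithm 1: RC$(t,\eta,\delta)$**

1. Set $p=0$ and $B=\lceil c_0\,t\,\eta^{-2}\log(n/(\eta\delta))\rceil$, for a large absolute constant $c_0$.
2. **Estimation.** From $B$ fresh records, compute the sample version $\hat G_T$ of Eq. 2 for each $T\in\mathcal M_t$.
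3. **Selection.** Choose $T$ maximizing $\|\hat G_T\|_F$. If this norm is at most $3\eta/4$, return $p$.
4. **Crossing.** Replace $p(x)$ by the projection of $p(x)+\frac12T(x)\hat G_Tz(x)$ onto the unit ball. Go to line 2.

The crossing step multiplies $T$ by the current prediction, which already depends on all earlier choices. High-order terms are thus built up without being enumerated.

A *statistical query* (Kearns, 1998) asks for the mean of a function $\Phi(x,y)\in[-1,1]$. The answer may be any number within a tolerance $\tau$ of that mean.

**Theorem 2.** *With probability at least $1-\delta$, RC returns a $(t,\eta)$-stationary predictor within $12/\eta^2$ rounds. The same holds with certainty if the estimation step uses statistical queries of tolerance $\eta/(8(r+1))$.*

## 4 Theoretical Analysis

The algorithms below are given the numerical parameters that appear in their hypotheses.

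### 4.1 Learning the model

**Theorem 3 (Main theorem).** *Suppose Eq. 1 holds with nullity $\nu$ and condition number at most $\kappa$. Put $t=\nu+1$ and*

$$\eta=\Big(\frac{\varepsilon}{8rt\kappa^2(m+1)^{2t}}\Big)^{2^t}.$$

*For every design, RC has error at most $\varepsilon$ with probability at least $1-\delta$. It uses $A\log(n/\delta)$ records and $n^{\nu+1}A\log(n/\delta)$ arithmetic operations, where*

$$A=\big(r\kappa(m+1)/\varepsilon\big)^{2^{O(t)}}.$$

*It can instead use $n^{\nu+1}A$ statistical queries of tolerance $1/A$.*

**Remark 3.** When $\nu=0$, the quantity $A$ is a fixed polynomial. Taking $m=n$ gives polynomial time with no restriction on the order. If the other parameters are fixed, the time is nearly linear in $n$ and the sample size is logarithmic. Note that $\nu=0$ requires $r\ge s$.

### 4.2 Identifying the interactions and the optimal DT

Exact identification needs an assumption on the design, since two predictors could be copies of each other. Put $C_0=1$ and $Z_0=\emptyset$. Let $\tilde W$ be the matrix with columns $(1,w_0),(0,w_1),\dots,(0,w_s)$.

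**Assumption 1.** *The matrix $\tilde W$ has full column rank and singular values in $[1/\kappa,\kappa]$. The sets $Z_1,\dots,Z_s$ are distinct nonempty subsets of a known set $\Lambda\subseteq[n]$. For each $l\in\Lambda$, the matrix $(\mathbb E[e_lC_jC_{j'}])$, indexed by the $j,j'\in\{0,\dots,s\}$ whose excluded sets omit $l$, has all eigenvalues at least $\gamma>0$.*

**Theorem 4.** *Under Eq. 1 and Assumption 1, the sets $Z_1,\dots,Z_s$ can be recovered exactly with probability at least $0.9$. This takes $A'\log n$ records and time $A'n\log n$, where $A'=\mathrm{poly}(r,m,\kappa,1/\gamma)$.*

**Remark 4.** The set $\Lambda$ fixes the coding. For products of binary predictors, it consists of the levels $x_i=0$. In that case the eigenvalue condition holds with some $\gamma>0$ for every design of full support, although rare interactions make $\gamma$ small. The condition concerns only the true interactions and one level at a time.

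For DTs no condition on the design is needed. Here a split on a predictor creates one child for each of its levels.

**Theorem 5.** *Suppose $f$ is a DT with $s$ leaves, and the $r\times s$ matrix of its leaf values has full column rank and singular values in $[1/\kappa,\kappa]$. For every design, a DT with at most $s-1$ splits and error at most $\varepsilon$ can be found in time $\mathrm{poly}(n,r,\kappa,1/\varepsilon)$, with probability at least $0.9$.*

### 4.3 A single response

One response has nullity $s-1$. If the noise is additive and independent of $x$, however, nonlinear transforms of the response supply further directions.

**Assumption 2.** *The response is $y=\varphi(x)+\xi$, where $\varphi=w_0+\sum_{j=1}^sw_jC_j$ is real-valued and $\sum_{j=0}^s|w_j|\le1$. The noise $\xi$ is independent of $x$, with mean zero and variance at most one. The $2^s$ subset sums of $w_1,\dots,w_s$ differ pairwise by at least $\Delta\in(0,1]$.*

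**Theorem 6.** *Under Assumption 2, for every design and interactions of any order, one can find a model with an intercept and at most $s$ interactions that has error at most $\varepsilon$. The algorithm succeeds with probability at least $0.9$, does not know the law of $\xi$, and takes time*

$$(2^s/\Delta)^{O(2^s)}\,(n/\varepsilon)^{O(1)}.$$

Almost every weight vector has distinct subset sums, so it satisfies the separation condition for some $\Delta>0$. The next result shows that a binary response behaves differently, even for such weights.

**Theorem 7.** *Fix $s\ge2$ and real weights with $w_1<0$, $w_j>|w_1|$ for $j\ge2$, and $\sum_j|w_j|\le1$. There are $c,\varepsilon_0>0$, depending only on these weights, such that the following holds for all large $q$. Consider all designs on $q$ binary predictors and all responses $y\in\{-1,1\}$ with mean $\sum_jw_jC_j$, where the interactions have order at most $4s^2$. Any statistical query algorithm of tolerance $\tau\le\varepsilon_0/3$ that attains error at most $\varepsilon_0$ on each of them, with probability at least $1/2$, needs at least*

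$$c\,\tau^2q^{s-1}-1$$

*queries. The form of its output is unrestricted.*

**Remark 5.** Here $n=2q$ and $\nu=s-1$. The bound extends to every rank $r$. Append $r-1$ known independent fair bits, both as predictors and as responses, and rescale. This preserves the nullity, and a query to the enlarged problem is simulated by averaging over the new bits. Theorems 3 and 7 therefore place the worst-case query exponent in $[\nu,\nu+1]$ when the length, accuracy, tolerance and effect matrix do not depend on $n$.

## Conclusions and Future Work

For correctly specified interaction models with well-conditioned, linearly independent effects, local search reaches the global optimum in polynomial time under every design. In the statistical query model, the nullity determines the worst-case exponent up to one.

The results are theoretical, and the polynomials have large degree. The factor $A$ is doubly exponential in $\nu$, and the leading factor in Theorem 6 is doubly exponential in $s$. We do not know whether either dependence is necessary. It also remains to close the gap between $\nu$ and $\nu+1$, and to extend the lower bound beyond statistical queries.

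## References

Anonymous. Identifying interactions among categorical predictors with Monte-Carlo tree search. Manuscript under double-blind review, n.d.

M. Behr, Y. Wang, X. Li, and B. Yu. Provable Boolean interaction recovery from tree ensemble obtained via random forests. *PNAS*, 2022.

R. Beigel, N. Reingold, and D. Spielman. PP is closed under intersection. *JCSS*, 1995.

J. Bien, J. Taylor, and R. Tibshirani. A lasso for hierarchical interactions. *Annals of Statistics*, 2013.

G. Blanc, J. Lange, and L.-Y. Tan. Learning stochastic decision trees. arXiv:2105.03594, 2021.

A. Blum, M. Furst, J. Jackson, M. Kearns, Y. Mansour, and S. Rudich. Weakly learning DNF and characterizing statistical query learning using Fourier analysis. *STOC*, 1994.

A. Blum and M. Singh. Learning functions of k terms. *COLT*, 1990.

S. Chen, F. Koehler, A. Moitra, and M. Yau. Classification under misspecification: Halfspaces, generalized linear models, and connections to evolvability. arXiv:2006.04787, 2020.

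I. Diakonikolas, D. M. Kane, and L. Ren. Faster algorithms for agnostically learning disjunctions and their implications. arXiv:2504.15244, 2025.

A. Ehrenfeucht and D. Haussler. Learning decision trees from random examples. *Information and Computation*, 1989.

I. Globus-Harris, D. Harrison, M. Kearns, A. Roth, and J. Sorrell. Multicalibration as boosting for regression. *ICML*, 2023.

P. Gopalan, M. P. Kim, M. Singhal, and S. Zhao. Low-degree multicalibration. *COLT*, 2022.

Ú. Hébert-Johnson, M. P. Kim, O. Reingold, and G. Rothblum. Multicalibration: Calibration for the (computationally-identifiable) masses. *ICML*, 2018.

M. Kearns. Efficient noise-tolerant learning from statistical queries. *JACM*, 1998.

M. Lim and T. Hastie. Learning interactions via hierarchical group-lasso regularization. *JCGS*, 2015.

M. Minsky and S. Papert. *Perceptrons*. MIT Press, 1969.

E. Mossel and S. Roch. Learning nonsingular phylogenies and hidden Markov models. *Annals of Applied Probability*, 2006.

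K. Nakagawa, S. Suzumura, M. Karasuyama, K. Tsuda, and I. Takeuchi. Safe pattern pruning: An efficient approach for predictive pattern mining. *KDD*, 2016.

L. G. Valiant. A theory of the learnable. *CACM*, 1984.

R. Wang, B. Fu, G. Fu, and M. Wang. Deep & cross network for ad click predictions. *ADKDD*, 2017.

## A Appendix A

We first record two elementary facts.

**Lemma 1.** *The average of $B$ independent copies of a random vector of norm at most $3$ is within $3(1+\sqrt{2\ln(1/\delta)})/\sqrt B$ of its mean, with probability at least $1-\delta$.*

*Proof.* The expected distance is at most $3/\sqrt B$. Changing one copy changes the distance by at most $6/B$. Apply McDiarmid's inequality. □

**Lemma 2.** *Suppose distinct values of $f$ are at distance at least $4\alpha$, and $p$ has error at most $\alpha^2/(100B)$. With probability at least $0.99$, each of $B$ fresh records satisfies $\|p(x)-f(x)\|<\alpha$. On this event, two of the records have the same value of $f$ exactly when their predictions are at distance less than $2\alpha$.*

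*Proof.* The first claim follows from Markov's inequality and a union bound. The second follows from the triangle inequality. □

### Proof of Theorem 1

By homogeneity, assume $\|\theta\|=1$. Put $g=\langle\theta,f\rangle$ and $\pi=\langle\theta,p\rangle$. Let $g$ be a function of $C_1,\dots,C_t$, adding constant interactions if necessary.

Let $V(x)=\{j:C_j(x)=0\}$. There are numbers $g_U\in[-1,1]$, for $U\subseteq[t]$, with $g=g_{V(x)}$ almost surely. Put

$$N_j=\sum_{l\in Z_j}e_l,\qquad N_U=\prod_{j\in U}N_j,\qquad N_\emptyset=1.$$

Then $1\le N_U\le m^{|U|}$ if $U\subseteq V(x)$, and $N_U=0$ otherwise.

Let $M=\eta^{-1/2^t}>1$ and $c_u=M^{2^u-1}$. Thus $c_0=1$, $c_u=Mc_{u-1}^2$ and $\eta c_t=1/M$. Define

$$Q=\sum_{U\subseteq[t]}c_{|U|}N_U\ge1,\qquad P=\sum_{U\subseteq[t]}c_{|U|}g_UN_U.$$

*Step 1: $P/Q$ approximates $g$.* Fix $x$, and write $V=V(x)$ and $v=|V|$. If $v=0$, then $Qg=P$. Otherwise $Q\ge c_v$ and

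$$|Qg-P|=\Big|\sum_{U\subsetneq V}c_{|U|}N_U(g_V-g_U)\Big|\le2c_{v-1}(m+1)^t.$$

In both cases,

$$(Qg-P)^2/Q\le4(m+1)^{2t}/M. \tag{4}$$

*Step 2: stationarity controls $P-Q\pi$.* For $T\in\mathcal M_t$ and $|a|\le1$, conditioning on $x$ in Eq. 2 gives

$$\big|\mathbb E[T(g-\pi)(a-\pi)]\big|=\big|\theta^\top G_T\,(a,-\theta)\big|\le2\eta.$$

We have $P-Q\pi=\sum_Uc_{|U|}N_U(g_U-\pi)$, and $N_U$ is a sum of at most $m^{|U|}$ elements of $\mathcal M_t$. Therefore

$$\mathbb E[(g-\pi)(P-Q\pi)]\le2\eta c_t(m+1)^t=2(m+1)^t/M. \tag{5}$$

*Step 3: combining the bounds.* Pointwise,

$$\begin{aligned}Q(g-\pi)^2&=(g-\pi)(P-Q\pi)+(g-\pi)(Qg-P)\\&\le(g-\pi)(P-Q\pi)+\tfrac12Q(g-\pi)^2+\frac{(Qg-P)^2}{2Q}.\end{aligned}$$

Rearrange, take expectations, and use $Q\ge1$ with Eqs. 4 and 5. This gives

$$\mathbb E(g-\pi)^2\le\frac{4(m+1)^t+4(m+1)^{2t}}M\le8(m+1)^{2t}\eta^{1/2^t}.\qquad\square$$

### Proof of Theorem 2

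We have $\|z\|^2\le2$, so the matrix inside Eq. 2 has Frobenius norm less than $3$. In each round, $p$ is independent of the fresh records. By Lemma 1 and a union bound, with probability at least $1-\delta$,

$$\|\hat G_T-G_T\|_F\le\eta/4$$

for every $T$ in each of the first $12/\eta^2$ rounds. The entries of the matrix lie in $[-2,2]$, so queries of the stated tolerance give the same bound. If RC stops, then $\|G_T\|_F\le\eta$ for all $T$.

Since $\|y\|\le1$, projection onto the unit ball cannot increase the squared loss. An update therefore decreases the loss by at least

$$\langle G_T,\hat G_T\rangle-\tfrac14\mathbb E\big[T\|\hat G_Tz\|^2\big]\ge\|\hat G_T\|_F\Big(\tfrac12\|\hat G_T\|_F-\frac\eta4\Big)\ge\frac{3\eta^2}{32}.$$

The initial loss is at most one, so there are fewer than $11/\eta^2$ updates. □

### Proof of Theorem 3

Let $\rho=\operatorname{rank}W$, and let $\sigma$ be the smallest nonzero singular value of $W$. Choose a set $J$ of $\rho$ columns spanning a parallelepiped of maximum volume, and write $W=W_JH$. The columns of $H$ indexed by $J$ form the identity. By Cramer's rule and maximality, all entries of $H$ have absolute value at most one. Each row $H_j$ thus has at most $\nu+1=t$ nonzero entries and squared norm at most $t$.

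Put $\theta_j^\top=H_jW^+$, where $W^+$ is the pseudoinverse. Then $\|\theta_j\|^2\le t/\sigma^2$. Since $H$ and $W$ have the same row space, $\theta_j^\top W=H_j$. Hence $\langle\theta_j,f\rangle$ is a function of at most $t$ interactions.

The orthogonal projection of $f-p$ onto the range of $W$ is

$$WW^+(f-p)=W_J\big(\langle\theta_j,f-p\rangle\big)_{j\in J}.$$

In every direction orthogonal to this range, $f$ is constant. Apply Theorem 1 to the $\theta_j$ and to an orthonormal basis of those directions:

$$\mathbb E\|f-p\|^2\le8(m+1)^{2t}\eta^{1/2^t}\big(\rho t\kappa^2+r-\rho\big)\le\varepsilon.$$

By Theorem 2, RC reads $O(t\eta^{-4}\log(n/(\eta\delta)))$ records. Each costs $O\big(((n+1)^t+\eta^{-2})(r^2+t)\big)$ operations. The query version makes $O(r^2(n+1)^t\eta^{-2})$ queries. These are the stated bounds. □

### Proof of Theorem 4

For $Z\subseteq\Lambda$, let $c(Z)$ be the number of $j\in[s]$ with $Z\subseteq Z_j$. We first compute these counts and then recover the sets from them.

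Put $F=(1,f)=\tilde W(C_0,\dots,C_s)^\top$. For nonempty $Z$, define

$$H_Z=\sum_{l\in Z}\mathbb E[e_lFF^\top]=\tilde W\,\Gamma_Z\,\tilde W^\top,\qquad(\Gamma_Z)_{jj'}=\sum_{l\in Z}\mathbb E[e_lC_jC_{j'}].$$

The $l$th summand of $\Gamma_Z$ vanishes in each row and column $j$ with $l\in Z_j$. On the other indices it is at least $\gamma I$. So $\Gamma_Z$ vanishes in the $c(Z)$ rows and columns with $Z\subseteq Z_j$, and is at least $\gamma I$ on the rest. It follows that $H_Z$ has exactly $s+1-c(Z)$ nonzero eigenvalues, each at least $\gamma/\kappa^2$.

Let $\beta=\gamma/(8\kappa^2(m+1))$. The matrix $W$ has nullity zero and condition number at most $\kappa^2$. Use Theorem 3, with $\delta=0.01$, to obtain $p$ with error at most $(\beta/3)^2$. In operator norm, $\|FF^\top-zz^\top\|\le3\|f-p\|$. Hence $\mathbb E[e_lzz^\top]$ is within $\beta$ of $\mathbb E[e_lFF^\top]$.

By Lemma 1, $O(\beta^{-2}\log n)$ fresh records estimate every $\mathbb E[e_lzz^\top]$ within $\beta$, with probability at least $0.99$. Summing gives $H_Z$ within $\gamma/(4\kappa^2)$, simultaneously for all $|Z|\le m+1$. Counting the estimated eigenvalues above $\gamma/(2\kappa^2)$ now determines $c(Z)$.

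Suppose fewer than $s$ of the sets have been found. Start with $Z=\emptyset$ and examine each $l\in\Lambda$ once. Add $l$ to $Z$ if $c(Z\cup\{l\})$ exceeds the number of sets already found that contain $Z\cup\{l\}$.

Throughout, $Z$ lies in a set not yet found, so every queried set has size at most $m+1$. Let $Z_j$ be such a set at the end. Every $l\in Z_j$ was accepted when examined, so $Z=Z_j$. Repeating this $s\le r$ times recovers all the sets with at most $sn$ eigenvalue counts. □

### Proof of Theorem 5

The leaves form an interaction model with $\nu=0$, $m=n$ and condition number at most $\kappa^2$. Distinct leaves have values at distance at least $\sqrt2/\kappa$. Put

$$\alpha=\min\Big\{\frac1{4\kappa},\sqrt{\frac\varepsilon2}\Big\},\qquad B=\Big\lceil\frac8\varepsilon\big((1+sn)\ln(q+s+2)+\ln100\big)\Big\rceil.$$

Theorem 3 and Lemma 2 let us sort $B$ fresh records into groups according to their true leaves, with probability at least $0.98$.

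Build a tree as follows. At a node holding at least two groups, split on a predictor that is constant on each of these groups but not on their union. Such a predictor exists: take the one tested at the lowest common ancestor of the corresponding true leaves. No group is ever divided, and each split increases the number of nonempty leaves. Hence there are at most $s-1$ splits. Give each nonempty leaf the value of $p$ at one of its records, and give empty leaves the value zero.

For the analysis, label each leaf by the index of the true leaf of its group, or by $0$ if it is empty. A labeled tree with at most $s-1$ splits has at most $1+sn$ nodes. Listing nodes in preorder shows that there are at most $(q+s+2)^{1+sn}$ such trees. By a union bound, with probability at least $0.99$, each one that labels all $B$ records correctly mislabels a new record with probability at most $\varepsilon/8$.

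The squared distance to $f$ is at most $\alpha^2$ on correctly labeled records and at most $4$ otherwise. The error is thus at most $\alpha^2+\varepsilon/2\le\varepsilon$. □

### Proof of Theorem 6

Put $D=2^s$ and $R=(4D/\Delta)^{D+1}$. We run RC with $t=1$ on the unit vector

$$Y=D^{-1/2}\big(\cos(ay/D),\,\sin(ay/D)\big)_{a=0}^{D-1}\in\mathbb R^{2D}.$$

In this proof, $f=\mathbb E[Y\mid x]$. It depends only on the *pattern* $(C_1(x),\dots,C_s(x))$.

*Step 1: products of the interactions are linear in $f$.* Let $u=\exp(\mathrm i\varphi/D)$. Independence gives

$$\mathbb E[\exp(\mathrm iay/D)\mid x]=\chi_au^a,\qquad\chi_a=\mathbb E\exp(\mathrm ia\xi/D).$$

Since $\cos v\ge1-v^2/2$, we have $|\chi_a|\ge1/2$ for $a<D$.

Different patterns give values of $u$ at distance at least $\Delta/(2D)$ on the unit circle. By Lagrange interpolation, every $\{0,1\}$-valued function of the pattern is a polynomial in $u$ of degree less than $D$. The moduli of its coefficients sum to at most $D(4D/\Delta)^{D-1}$. Dividing the coefficients by $\chi_a/\sqrt D$ and taking real parts, we obtain for each $J\subseteq[s]$ a vector $\theta_J$ with

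$$\langle\theta_J,f\rangle=C_J:=\prod_{j\in J}C_j,\qquad\|\theta_J\|\le R.$$

In particular, different patterns have values of $f$ at distance at least $1/R$.

*Step 2: RC learns $f$.* Set $f=0$ on patterns that never occur. Möbius inversion gives $f=\sum_Jv_JC_J$ with $\|v_J\|\le D$. The matrix $L=\sum_Jv_J\theta_J^\top$ therefore satisfies $(I-L)f=0$ and $\|I-L\|\le2D^2R$. Write

$$f-p=\sum_Jv_J\langle\theta_J,f-p\rangle+(I-L)(f-p).$$

Each $C_J$ is itself an interaction. Theorem 1, with $t=1$ and $m=n$, thus applies to each $\theta_J$ and to each of the $2D$ rows of $I-L$. By Cauchy–Schwarz, a $(1,\eta)$-stationary predictor satisfies

$$\mathbb E\|f-p\|^2\le144D^5R^2(n+1)^2\sqrt\eta.$$

*Step 3: listing candidates.* Let $B=\lceil(4n/\varepsilon)\ln(100sn)\rceil$. Choose $\eta$ so that Lemma 2 applies with $\alpha=1/(4R)$; this needs only $1/\eta=\mathrm{poly}(D,R,n,1/\varepsilon)$. We can then sort $B$ fresh records into at most $D$ groups by pattern.

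For every union of groups, form the interaction that excludes exactly the levels absent from that union. This is the elimination rule of Valiant (1984), and it gives at most $2^D$ candidates.

The records with $C_j=1$ form such a union. Its candidate $\hat C_j$ satisfies $\hat C_j\le C_j$. With probability at least $0.99$, for all $j$, every level $l$ with $\mathbb E[e_lC_j]\ge\varepsilon/(4n)$ occurs in this union. Then $\Pr(\hat C_j\ne C_j)\le\varepsilon/4$. Since $\sum_j|w_j|\le1$, the model $w_0+\sum_jw_j\hat C_j$ has error at most $\varepsilon/4$.

*Step 4: selecting a model.* For an $s$-tuple of candidates, let $\mathbf c(x)$ be their values preceded by $1$. The model $v^\top\mathbf c$ has error

$$\mathbb E\varphi^2+v^\top\mathbb E[\mathbf c\mathbf c^\top]v-2v^\top\mathbb E[y\mathbf c].$$

We have $\mathbb Ey^2\le2$. By Chebyshev's inequality, $O(4^D/\varepsilon^2)$ fresh records estimate all entries of the last two expectations, for all tuples, within $\varepsilon/12$ with probability at least $0.99$. Up to the constant $\mathbb E\varphi^2$, the error is then known within $\varepsilon/4$ whenever $\|v\|_1\le1$.

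Minimize the resulting convex empirical objective within $\varepsilon/4$ for each of the at most $2^{sD}$ tuples, and keep the best model. Its error is at most $\varepsilon/4+2(\varepsilon/4)+\varepsilon/4=\varepsilon$. With $\delta=0.01$ in RC, the total failure probability is at most $0.04$, and all steps fit the stated time bound. □

### Proof of Theorem 7

Put $h=s-1$. We construct a model on $L=2h-1+4h^3$ bits and then hide these bits among the $q$ predictors. The bits consist of a block $u$ of size $2h-1$ and blocks $v_1,\dots,v_h$ of size $4h^2$. Define

$$C_1=1[u=0],\qquad C_{j+1}=1[u=0]\,1[v_j=0],\qquad f=\sum_{j=1}^sw_jC_j.$$

Each interaction has order at most $4s^2$.

*Step 1: a design with no low-order signal.* For $i=0,\dots,2h$, let $\mu_i$ set $u=0$ and draw each $v_j$ independently and uniformly among strings of weight $(i-2j+1)^2$.

If $i$ is even, no $v_j$ is zero, so $f=w_1<0$. If $i=2j-1$, only $v_j$ is zero, so $f=w_1+w_{j+1}>0$. Call this constant value $f_i$.

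On uniform strings of a given weight, the mean of a multilinear monomial of degree $d$ is a polynomial of degree $d$ in the weight. So if $P$ has degree less than $h$, then $\mathbb E_{\mu_i}P$ is a polynomial in $i$ of degree less than $2h$. Its finite difference of order $2h$ vanishes:

$$\sum_i(-1)^i\binom{2h}i\mathbb E_{\mu_i}P=0.$$

Mix the $\mu_i$ with weights proportional to $\binom{2h}i/|f_i|$. Let $\psi$ be the density of the mixture with respect to the uniform distribution. Then $f\psi$ has no Fourier coefficient of degree less than $h$.

*Step 2: hiding the design.* Let $\psi_<$ be the part of $\psi$ of Fourier degree less than $h$. Choose $\alpha>0$ with $\alpha|\psi_<|\le1$ everywhere, and let $\chi=(-1)^{|u|}$. Put

$$\rho=\alpha\psi+(1-\chi)(1-\alpha\psi_<)\ge0.$$

Since $\chi$ has degree $2h-1$, the function

$$\rho-1=\alpha(\psi-\psi_<)-\chi\,(1-\alpha\psi_<)$$

has only Fourier degrees at least $h$. In particular, $\rho$ is a probability density, and we take it as the design.

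The factor $1-\chi$ vanishes when $u=0$, and $f$ vanishes when $u\ne0$. Hence $f\rho=\alpha f\psi$. The joint density of the bits and $y$ is

$$\rho\,(1+yf)=1+(\rho-1)+\alpha yf\psi.$$

Every nonconstant character in its expansion involves at least $h$ of the $L$ bits. All coefficients have absolute value at most one, since this is a density. Set $\varepsilon_0=\frac12\mathbb E_\rho f^2>0$.

*Step 3: hiding the bits.* Take $L$ disjoint groups of $b=\lfloor q/L\rfloor$ predictors. Place one bit at a uniformly random position in each group, and let all other predictors be independent fair bits.

For a query $\Phi$, let $d(\Phi)$ be its mean under this model minus its mean under uniform $(x,y)$. This is a combination of at most $2^{L+1}$ Fourier coefficients of $\Phi$, with multipliers of absolute value at most one. A fixed character appears in it with probability at most $b^{-h}$ over the placement. Cauchy–Schwarz and Parseval's identity give

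$$\mathbb E\,d(\Phi)^2\le2^{L+1}b^{-h}.$$

Suppose the algorithm makes at most $N$ queries. Fix its randomness and run it with the answers for uniform $(x,y)$. This fixes the queries and an output $p$. Clipping $p$ to $[-1,1]$ does not increase its error. Regard $yp(x)$, whose uniform mean is zero, as one more query.

By Markov's inequality, all these queries have $|d(\Phi)|\le\tau$ except with probability $(N+1)2^{L+1}b^{-h}\tau^{-2}$. Consider the oracle that returns the uniform answer whenever it is valid. Outside the exceptional event, the algorithm then returns $p$, and

$$\mathbb E(f-p)^2\ge\mathbb Ef^2-2\,\mathbb E[yp]\ge2\varepsilon_0-2\tau>\varepsilon_0.$$

Averaging over the algorithm's randomness, success with probability at least $1/2$ requires $N+1\ge2^{-L-2}\tau^2\lfloor q/L\rfloor^{s-1}$. □
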